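# Conditional Variance Estimation with a Rough Mean: Minimax Rates under Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how an unknown mean affects estimation of the conditional variance in random design regression with long memory. The errors form a linear process with correlations of order $k^{-\alpha}$, $0<\alpha<1$. They are independent of the predictors, whose dependence decays like $k^{-\beta}$, $\beta\ne1$. The scale function is $s$-Hölder on a cube in $\mathbb R^d$, and the mean satisfies only a local fourth moment bound. We prove that the ratio of the conditional variances at two points has a uniformly consistent estimator if and only if $\beta>\alpha$. The minimax rate is then $n^{-1/\tau}$, with $\tau=\max\{2+d/s+\alpha/(\beta-\alpha),\,1+1/(\beta-\alpha)\}$. For i.i.d. predictors this is the rate available when the mean is known, whereas with i.i.d. Gaussian errors uniform consistency is impossible. We also find the minimax rate for the conditional variance itself in two cases: known error correlations, and unknown correlations with i.i.d. predictors and a Hölder mean of order at most one. In the second case, for $\alpha\ge1/2$ and a sufficiently rough mean, the rate is polynomially faster than the minimax rate under independent errors.

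## 1 Introduction

We observe $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ from the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the errors are stationary, standardized and independent of the predictors. The object of interest is $\sigma^2$. The mean $m$ is a nuisance, and an estimator that is allowed to know it is called an *oracle*.

The price of not knowing $m$ has been studied in depth for independent and weakly dependent data. A smooth mean costs nothing (Hall and Carroll (1989), Fan and Yao (1998)). A rough mean slows down every estimator, as Wang *et al.* (2008) showed for a fixed design. For an i.i.d. random design with $d=1$, a $\gamma$-Hölder mean and an $s$-Hölder variance, Shen *et al.* (2020) obtained the minimax rate

$$n^{-s/(2s+1)}+n^{-4\gamma s/(4\gamma s+2\gamma+s)}. \tag{1.2}$$

The exponent of the second term tends to zero with $\gamma$. Aronow and Lopatto (2026) and Dobriban *et al.* (2026) treat a constant variance in higher dimensions, again for independent data.

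Under long memory, Guo and Koul (2008), Zhao and Wu (2008) and Kulik and Wichelhaus (2011, 2012) analysed kernel smoothers of squared residuals, with a parametric or smooth mean. Our starting point is Kulik and Wichelhaus (2012). They found that long memory in the errors can make the residual-based estimator behave differently from the oracle, even for a linear mean. In the cases they treated, the memory of the predictors did not affect the rate. These results concern one estimator, and leave open what memory does to the estimation problem itself.

We answer this question in the minimax sense. The two kinds of memory turn out to have quite different roles: memory in the errors can remove the effect of the mean, and memory in the predictors limits how far it can be removed. To see why, let the predictors be i.i.d. and write $\rho_k=\mathrm E[\varepsilon_0\varepsilon_k]$. For $k\geq1$,

$$\mathrm{Cov}(Y_i,Y_{i-k}\mid X_i=x)=\sigma(x)\,\mathrm E[\sigma(X_1)]\,\rho_k, \tag{1.3}$$

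and $m$ does not appear. With dependent predictors, $m(X_i)$ is itself serially correlated and contaminates (1.3). If the errors have the longer memory, the contamination becomes relatively small at long lags, where the signal is also weak.

In Section 3.1 we solve this trade-off for the ratio $\sigma^2(x_0)/\sigma^2(x_1)$, with no smoothness assumption on $m$. Such ratios are all that weighted least squares requires. We give the exact threshold for uniform consistency and the exact rate above it, over the classes defined in Section 2.

Section 3.2 deals with $\sigma^2(x_0)$ itself. For i.i.d. predictors, a $\gamma$-Hölder mean with $\gamma\le1$, and unknown error correlations of order $k^{-\alpha}$, the minimax rate is

$$n^{-s/(2s+d)}+n^{-4\gamma/(4\gamma+d)}+n^{-\alpha}.$$

For $d=1$ and $\alpha\ge1/2$ this beats (1.2) whenever the second term of (1.2) strictly dominates the first.

Several ingredients come from elsewhere. Lagged values have served as instruments since Reiersøl (1941), and Lam *et al.* (2011) use lagged covariances to estimate factor loadings. Separating components by their memory is the principle of fractional cointegration (Robinson (1994), Chen and Hurvich (2006)). Low frequency perturbations appear in the lower bounds of Giraitis *et al.* (1997). Our main new device is a pair of mean functions that mimic the errors so as to cancel a local change of $\sigma$ exactly, apart from the slowest component of the errors. Examples are given in Section 4 and proofs in Section 5.

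## 2 Preliminaries

Let $I=[0,1]^d$ and fix distinct interior points $x_0,x_1$ of $I$. The constant $B$ below is fixed and sufficiently large. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### 2.1 Predictors and errors

For $k\ge1$ put $\theta_k=k^{-(1+\beta)/2}$ if $0<\beta<1$, and $\theta_k=k^{-\beta}$ if $1<\beta<\infty$. The boundary value $\beta=1$ is excluded throughout.

**(P)** The sequence $X_i$ is stationary and adapted to a filtration $\mathcal F_i$ with trivial tail. On $I$ it has a marginal density $p$ with $B^{-1}\le p\le B$. For $j<i$, the law of $X_i$ given $\mathcal F_j$ has a density $p_{i|j}$ on $I$, and

$$\sup_{y\in I}\|p_{i|i-k}(y)-p_{i|i-k-1}(y)\|_4\le B\theta_k,\qquad k\ge1.$$

The value $\beta=\infty$ stands for i.i.d. predictors, with $\theta_k=0$.

This is a predictive dependence condition in the sense of Wu (2005); compare Zhao and Wu (2008). It makes covariances of bounded functions of $X_i$ supported in $I$ decay like $k^{-\beta}$. No smoothness in $y$ is required.

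**(E)** The errors are independent of $\mathcal F_\infty$, and $\varepsilon_i=\sum_{k\ge0}c_k\eta_{i-k}$ with $\sum c_k^2=1$. The $\eta_i$ are i.i.d. with mean $0$, variance $1$ and $\mathrm E\eta_i^4\le B$. For some $\alpha\in(0,1)$,

$$|\rho_k-\rho_{k+1}|\le B(1+k)^{-1-\alpha}\quad(k\ge0),\qquad \rho_k\ge B^{-1}k^{-\alpha}\quad(k\ge B).$$

In particular $|\rho_k|\le C(1+k)^{-\alpha}$. By *FARIMA errors* we mean the standardized Gaussian FARIMA$(0,(1-\alpha)/2,0)$ sequence, which satisfies (E).

Put $\Delta=\beta-\alpha$ and $\beta_*=\min(\beta,1)$. When $\beta=\infty$, we read $1/\Delta$, $k^{-\beta}$ and $k^{-\Delta}$ as $0$.

### 2.2 Assumptions on the functions

Let $\mathcal H^s$ be the Hölder ball of order $s>0$ and radius $B$ on $I$. Cubes have sides parallel to the axes.

**(D1)** $\sigma\in\mathcal H^s$ and $\sigma\ge B^{-1}$ on $I$.

**(D2)** $\int_Jm^4\le B|J|$ for every cube $J\subset I$ containing $x_0$ or $x_1$.

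Condition (D2) holds for every measurable $m$ with $|m|\le B^{1/4}$. We denote by $\mathcal P(\alpha,\beta)$ the class of models satisfying (P), (E), (D1) and (D2).

We call $r_n$ the *minimax rate* for a parameter $T$ over a class if two conditions hold. Some estimator satisfies $\hat T-T=O_P(r_n)$ uniformly over the class. Also, for some $c>0$,

$$\liminf_{n}\ \inf_{\hat T}\ \sup P(|\hat T-T|>cr_n)>0 .$$

### 2.3 The estimator

We replace $Y_i$ by $Y_i1\{X_i\in I\}$, so we may assume $m=\sigma=0$ outside $I$. For integers $L\ge1$ and $M\ge2$ with $(M+1)L\le n/2$, define

$$q_k=\frac{1\{L<k\le2L\}-1\{ML<k\le(M+1)L\}}{L},\qquad W_i=\sum_kq_kY_{i-k},\qquad \kappa=\sum_kq_k\rho_k .$$

Note that $\sum q_k=0$. By (E), we can fix $M=M(\alpha,B)$ so that

$$\kappa\asymp L^{-\alpha}\qquad\text{for }L\ge B. \tag{2.1}$$

Let $\langle\cdot\rangle$ denote the average over $i\in\mathcal T=\{(M+1)L+1,\dots,n\}$, and put $W_i^\circ=W_i-\langle W_i\rangle$.

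Given $x\in I$ and $h\le1$, choose a cube $J$ of side $h$ with $x\in J\subset I$, measurably in $x$. Let $\psi(y)$ be the vector of monomials in $(y-x)/h$ of total degree less than $s$, with first entry $1$. Put $K=h^{-d}\psi1_J$ and $\hat H=\langle K(X_i)\psi(X_i)^\top\rangle$. Define

$$\hat R(x)=\text{first entry of }\hat H^{-1}\langle K(X_i)Y_iW_i^\circ\rangle,\qquad \hat R_I=\langle Y_iW_i^\circ\rangle . \tag{2.2}$$

Undefined expressions are set to zero. Thus $\hat R$ is a local polynomial regression of $Y_iW_i^\circ$ on $X_i$. It involves no estimate of the mean.

## 3 Results

### 3.1 Relative conditional variance

**Theorem 3.1.** *Let $\alpha<\beta\le\infty$, $\beta\neq1$. The minimax rate for $\sigma^2(x_0)/\sigma^2(x_1)$ over $\mathcal P(\alpha,\beta)$ is*

$$r_n=n^{-1/\tau},\qquad \tau=\max\Big\{2+\frac ds+\frac\alpha\Delta,\ 1+\frac1\Delta\Big\}.$$

*It is attained by $\hat R(x_0)^2/\hat R(x_1)^2$ with $h=r_n^{1/s}$ and $L=\lceil\max(B,r_n^{-1/\Delta})\rceil$. The lower bound holds even if the errors are known to be FARIMA. For $\beta=\infty$ it holds even if $m$ is known as well.*

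**Theorem 3.2.** *In each case below there is $c>0$ such that $\sup P(|\hat T-T|>c)\ge1/2$ for every $n$ and every estimator $\hat T$.*

- *(a) $T=\sigma^2(x_0)/\sigma^2(x_1)$, over $\mathcal P(\alpha,\beta)$ with $\beta\le\alpha$.*
- *(b) $T=\sigma^2(x_0)/\sigma^2(x_1)$, over the class with i.i.d. predictors in which (E) is replaced by i.i.d. standard normal errors.*
- *(c) $T=\sigma^2(x_0)$, over $\mathcal P(\alpha,\beta)$ with any $\beta$.*

**Remark 3.3.** There are four regimes.

- For $\beta\le\alpha$, uniform consistency is impossible.
- For $0<\Delta<(1-\alpha)s/(s+d)$, the rate is $n^{-\Delta/(1+\Delta)}$. It depends on neither the smoothness nor the dimension.
- For larger finite $\Delta$, the rate is $n^{-1/(2+d/s+\alpha/\Delta)}$.
- For i.i.d. predictors, it is the oracle rate $n^{-s/(2s+d)}$, however small $\alpha$ is.

### 3.2 The conditional variance itself

By Theorem 3.2(c), the level of $\sigma^2$ requires some information about either the errors or the mean. We consider both possibilities.

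**Theorem 3.4.** *Let $\alpha<\beta\le\infty$, $\beta\ne1$, and suppose that the correlations $\rho_k$ are known. Put*

$$r_n'=n^{-1/\tau'},\qquad \tau'=2+\max\Big\{\frac ds+\frac\alpha\Delta,\ \frac1\Delta\Big\}.$$

*With $h$ and $L$ as in Theorem 3.1, but computed from $r_n'$,*

$$\frac{\hat R(x_0)^2}{\kappa\hat R_I}-\sigma^2(x_0)=O_P(r_n')$$

*uniformly over $\mathcal P(\alpha,\beta)$. This is the minimax rate over the subclass with FARIMA errors.*

**Theorem 3.5.** *Assume (P) with $\beta=\infty$, (E), (D1), and $m\in\mathcal H^\gamma$ with $0<\gamma\le1$. The error correlations are unknown. The minimax rate for $\sigma^2(x_0)$ is*

$$n^{-s/(2s+d)}+n^{-4\gamma/(4\gamma+d)}+n^{-\alpha}. \tag{3.1}$$

To compare (3.1) with independent errors over the same designs, we record a version of the lower bound of Shen *et al.* (2020).

**Proposition 3.6.** *In the setting of Theorem 3.5, replace (E) by i.i.d. standard normal errors, and let $\gamma<sd/(4s+2d)$. Then no estimator of $\sigma^2(x_0)$ has a rate faster than $n^{-4\gamma s/(4\gamma s+2\gamma d+sd)}$.*

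**Remark 3.7.** For $\alpha\ge1/2$, the rate (3.1) is polynomially faster than this bound throughout the range of Proposition 3.6. For $d=s=1$ and $\gamma=1/8$, for instance, independent errors allow at best $n^{-2/7}$. Long memory errors with $\alpha\ge1/3$ allow the oracle rate $n^{-1/3}$.

### 3.3 Tuning and scope

The tuning parameters depend on the constants that define the class, and we do not address adaptation.

The lower bounds for finite $\beta$ use unbounded means satisfying (D2), and predictors with irregular conditional densities. They do not exclude faster rates for a particular smooth predictor model. The minimax rate for a Hölder mean combined with dependent predictors is left open.

## 4 Examples

### 4.1 Linear and EGARCH predictors

Let $\mathcal F_i$ be generated by i.i.d. innovations. Suppose that $p_{i|i-1}(y)=\pi(y,U_i)$, where $U_i=\sum_{k\ge1}\tilde c_k\zeta_{i-k}$, the $\zeta_i$ are centered with $\mathrm E\zeta_i^4<\infty$, and $|\tilde c_k|\le C\theta_k$. Suppose also that $\pi$ is positive, bounded, continuous, and Lipschitz in its second argument uniformly over $y\in I$. Replacing the innovation at time $i-k$ by an independent copy shows that (P) holds.

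This covers linear processes whose innovation density is positive and Lipschitz. It also covers the EGARCH model $X_i=Z_i\exp(U_i)$ with standard normal $Z_i$, where $Z_i$ and $\zeta_i$ may be dependent. In that model $I$ is replaced by a compact interval not containing zero.

### 4.2 FARIMA errors with unknown memory

Let the predictors be i.i.d. and the errors FARIMA with unknown $\nu=(1-\alpha)/2$. Take $L=1$. By Proposition 5.3 and (5.2) below, $\hat R_I=(\rho_2-\rho_{M+1})(\mathrm E\sigma(X_1))^2+O_P(n^{-1/2})$. Since

$$\frac{\rho_3-\rho_4}{\rho_2-\rho_3}=\frac{2+\nu}{4-\nu},$$

the choices $M=2,3$ give a $\sqrt n$-consistent estimator of $\nu$, and hence of $\kappa$. Substituting it in the estimator of Theorem 3.4 gives the oracle rate for $\sigma^2(x_0)$. This holds for each fixed $\alpha$ and every mean satisfying (D2).

## 5 Proofs

Constants implicit in $\lesssim$ do not depend on $n,h,L$ or on the model within its class. All $O_P$ terms are uniform over the class. In Sections 5.1–5.3 we assume $\beta>\alpha$, so that $\beta_*>\alpha$.

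### 5.1 Moment bounds

With $\theta_0=1$, we have $\sum_l\theta_l^2\lesssim1$ and, for $k\ge1$,

$$\sum_{l\ge0}\theta_l\theta_{l+k}\lesssim k^{-\beta},\qquad \sum_{l\le L}\theta_l\lesssim L^{(1-\beta_*)/2},\qquad \sum_{l>L}\theta_l^2\lesssim L^{\beta_*-2\beta}. \tag{5.1}$$

Let $P_j=\mathrm E[\cdot|\mathcal F_j]-\mathrm E[\cdot|\mathcal F_{j-1}]$. Let $Q_j$ be the analogous projections for $\mathcal G_j=\mathcal F_j\vee\sigma(\varepsilon_l:l\in\mathbb Z)$.

A function $u$ supported in $I$ has *scale $h$* if $\int|u|\lesssim1$ and $\int u^2\lesssim h^{-d}$. Both $m$ and $\sigma$ have scale $1$. Write $\tilde u_i=u(X_i)-\mathrm Eu(X_i)$. Since the tail is trivial, $\tilde u_i=\sum_{k\ge0}P_{i-k}u(X_i)$. Finally, put $\bar\sigma=\mathrm E\sigma(X_1)\asymp1$ and $v_i=\tilde m_i+\tilde\sigma_i\varepsilon_i$.

**Lemma 5.1.** *Let $u$ have scale $h\le1$.*

*(i) $\|P_{i-k}u(X_i)\|_4\lesssim\theta_k$ for $k\ge1$, and $\|\mathrm E[u^2(X_i)|\mathcal F_{i-1}]\|_2\lesssim h^{-d}$.*

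*(ii) Let $(Z_i)$ be independent of $\mathcal F_\infty$, with $|\mathrm EZ_iZ_j|\le z_{|i-j|}$. For a sum over $N$ consecutive indices,*

$$\Big\|\sum\tilde u_iZ_i\Big\|_2^2\lesssim N\Big(h^{-d}z_0+\sum_{k=1}^Nk^{-\beta}z_k\Big).$$

*(iii) If $|a_j|\lesssim1$ and $O(L)$ of the $a_j$ are nonzero, then*

$$\Big\|\sum a_jv_j\Big\|_4\lesssim L^{1-\beta_*/2},\qquad\Big\|\sum a_j\varepsilon_j\Big\|_4\lesssim L^{1-\alpha/2}.$$

*Proof.* (i) The first bound follows from (P) and Minkowski's inequality. For the second, apply the first to $h^du^2$ and sum the orthogonal projections.

(ii) Write $\tilde u_i=P_iu(X_i)+u_i'$. The variables $P_iu(X_i)$ are orthogonal, with variance $O(h^{-d})$. By (i) and (5.1), $\mathrm Eu_i'^2\lesssim1$ and $|\mathrm Eu_i'u_{i+k}'|\lesssim k^{-\beta}$. Bound the two resulting sums separately, using independence from $(Z_i)$.

(iii) We have $Q_lv_j=P_lm(X_j)+\varepsilon_jP_l\sigma(X_j)$, so $\|Q_lv_j\|_4\lesssim\theta_{j-l}$ for $l\le j$. Burkholder's inequality and (5.1) give

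$$\Big\|\sum a_jv_j\Big\|_4^2\lesssim\sum_l\Big(\sum_{j\ge l}|a_j|\theta_{j-l}\Big)^2\lesssim L^{2-\beta_*}.$$

For linear forms in the $\eta_i$, the $L^4$ norm is at most a constant times the $L^2$ norm. The last bound then follows from $|\rho_k|\lesssim(1+k)^{-\alpha}$. $\square$

Taking $Z_i=1$ and $Z_i=\varepsilon_i$ in (ii),

$$\|\langle\tilde u_i\rangle\|_2+\|\langle\tilde u_i\varepsilon_i\rangle\|_2\lesssim e_0(h):=(nh^d)^{-1/2}+n^{-\beta_*/2}. \tag{5.2}$$

Put $\xi_i=\sum q_k\varepsilon_{i-k}$ and $V_i=\sum q_kv_{i-k}$. Since $\sum q_k=0$, we have $W_i=\bar\sigma\xi_i+V_i$. For the same reason, $\sum_{i\in\mathcal T}W_i$ is a combination, with bounded weights, of $O(L)$ of the variables $\bar\sigma\varepsilon_j+v_j$. Hence (iii) gives

$$\|\xi_i\|_4\lesssim L^{-\alpha/2},\qquad\|V_i\|_4\lesssim L^{-\beta_*/2},\qquad\|\langle W_i\rangle\|_4\lesssim L^{1-\alpha/2}/n. \tag{5.3}$$

**Lemma 5.2.** *If $u$ has scale $h$, then*

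$$\|\langle\tilde u_i\xi_i\rangle\|_2+\|\langle\tilde u_i(\varepsilon_i\xi_i-\kappa)\rangle\|_2\lesssim n^{-1/2}L^{-\alpha/2}\big(h^{-d/2}+L^{(1-\beta_*)/2}\big).$$

*The same holds with $\xi_i^+=\sum q_k\varepsilon_{i+k}$ in place of $\xi_i$. Moreover, $\|\langle\varepsilon_i\xi_i\rangle-\kappa\|_2\lesssim(L/n)^{1/2}L^{-\alpha}$.*

*Proof.* We claim that

$$|\mathrm E\xi_0\xi_k|\lesssim z_k:=L^{-\alpha}\min\{1,(L/k)^{1+\alpha}\}.$$

For $k\le2(M+1)L$ this follows from (5.3). For larger $k$, write the covariance as $\sum_{j,l}q_jq_l(\rho_{k+j-l}-\rho_k)$ and use (E). Since $\sum_{k\ge1} k^{-\beta}z_k\lesssim L^{1-\beta_*-\alpha}$, Lemma 5.1(ii) bounds $\langle\tilde u_i\xi_i\rangle$.

A quadratic form in the $\eta_i$ has variance at most a constant times the sum of its squared coefficients. Therefore, for deterministic $a_i$,

$$\Big\|\sum a_i(\varepsilon_i\xi_i-\kappa)\Big\|_2^2\lesssim\sum_{i,j}a_ia_j\rho_{|i-j|}\mathrm E\xi_i\xi_j=\Big\|\sum a_i\varepsilon_i^*\xi_i\Big\|_2^2,$$

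where $\varepsilon^*$ is an independent copy of $\varepsilon$. Apply this conditionally on the predictors with $a_i=\tilde u_i$, and then use Lemma 5.1(ii) with $Z_i=\varepsilon_i^*\xi_i$. The argument for $\xi^+$ is identical. For the last assertion take $a_i=1$ and use $\sum_k(1+k)^{-\alpha}z_k\lesssim L^{1-2\alpha}$. $\square$

### 5.2 Decomposition of the estimator

Define $D=\langle\varepsilon_iW_i^\circ\rangle$ and

$$e(h)=\Big(\frac{L^\alpha}{nh^d}\Big)^{1/2}+L^{-\Delta}+\Big(\frac{L^{1+\alpha-\beta_*}}n\Big)^{1/2}.$$

Note that $n^{-\beta_*}\le e(h)$. Use the second term if $\beta<1$, and the first term otherwise.

**Proposition 5.3.** *Let $J\subset I$ be a cube of side $h$ with $\int_Jm^4\lesssim|J|$, and let $|g|\le h^{-d}1_J$. Then*

$$\|D-\kappa\langle\sigma(X_i)\rangle\|_2\lesssim L^{-\alpha}(L/n)^{1/2}, \tag{5.4}$$

$$\big\|\langle g(X_i)Y_iW_i^\circ\rangle-D\langle g(X_i)\sigma(X_i)\rangle\big\|_1\lesssim L^{-\alpha}e(h). \tag{5.5}$$

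*Proof.* We have

$$D=\bar\sigma\langle\varepsilon_i\xi_i\rangle+\langle\varepsilon_iV_i\rangle-\langle\varepsilon_i\rangle\langle W_i\rangle .$$

By Lemma 5.2, the first term is $\bar\sigma\kappa$ up to the error allowed in (5.4). By (5.3) and $\|\langle\varepsilon_i\rangle\|_4\lesssim n^{-\alpha/2}$, the last term has $L^2$ norm $O(L^{1-\alpha}/n)$. For the middle term, exchange the order of summation:

$$\sum_{i\in\mathcal T}\varepsilon_iV_i=\sum_{j\in\mathcal T}v_j\xi_j^++\sum_jv_j\chi_j,\qquad\chi_j=\sum_kq_k\varepsilon_{j+k}\big(1_{\mathcal T}(j+k)-1_{\mathcal T}(j)\big).$$

Here $\chi_j$ vanishes outside two intervals of length $O(L)$, and $\|\chi_j\|_4\lesssim L^{-\alpha/2}$. Lemma 5.1(ii), with $Z_j=\chi_j$ and $Z_j=\varepsilon_j\chi_j$, gives $\|\sum v_j\chi_j\|_2\lesssim L^{1-\alpha}$. Also,

$$\langle v_i\xi_i^+\rangle=\kappa\langle\tilde\sigma_i\rangle+\langle\tilde m_i\xi_i^+\rangle+\langle\tilde\sigma_i(\varepsilon_i\xi_i^+-\kappa)\rangle .$$

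Lemma 5.2 with $h=1$ bounds the last two terms by $O(L^{-\alpha}(L/n)^{1/2})$. This proves (5.4). Together with (5.2), it yields

$$\|D-\kappa\bar\sigma\|_2\lesssim L^{-\alpha}\big((L/n)^{1/2}+n^{-\beta_*/2}\big). \tag{5.6}$$

We turn to (5.5). The functions $u=gm$ and $w=g\sigma$ have scale $h$. With $t_i=\tilde u_i+\tilde w_i\varepsilon_i$,

$$g(X_i)Y_i=\mathrm Eu(X_1)+\varepsilon_i\mathrm Ew(X_1)+t_i .$$

The first term drops out because $\langle W_i^\circ\rangle=0$. The difference in (5.5) therefore equals

$$\langle t_iV_i\rangle+\bar\sigma\langle\tilde u_i\xi_i\rangle+\bar\sigma\langle\tilde w_i(\varepsilon_i\xi_i-\kappa)\rangle-(D-\kappa\bar\sigma)\langle\tilde w_i\rangle-\langle t_i\rangle\langle W_i\rangle. \tag{5.7}$$

Lemma 5.2 bounds the second and third terms by $O(L^{-\alpha}e(h))$. By (5.2), (5.3) and (5.6), the last two terms have $L^1$ norm at most a constant times

$$L^{-\alpha}\big((L/n)^{1/2}L^{\alpha/2}+n^{-\beta_*/2}\big)e_0(h)\lesssim L^{-\alpha}e(h).$$

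The inequality follows by multiplying out and using $L\le n$ and $n^{-\beta_*}\le e(h)$.

It remains to bound $\langle t_iV_i\rangle$. The variable $V_i$ is $\mathcal G_{i-L-1}$-measurable, and

$$t_i=\sum_{k=0}^LQ_{i-k}t_i+\mathrm E[t_i|\mathcal G_{i-L-1}].$$

For each $k\le L$, the products $V_iQ_{i-k}t_i$ are thus martingale differences in $i$. If $k\ge1$, their $L^2$ norm is $O(\theta_kL^{-\beta_*/2})$. If $k=0$, it is $O(h^{-d/2}L^{-\beta_*/2})$, because

$$\mathrm E[(Q_it_i)^2|\mathcal G_{i-1}]\le2\mathrm E[u^2(X_i)|\mathcal F_{i-1}]+2\varepsilon_i^2\mathrm E[w^2(X_i)|\mathcal F_{i-1}],$$

and the right side has $L^2$ norm $O(h^{-d})$. Finally, (5.1) gives $\|\mathrm E[t_i|\mathcal G_{i-L-1}]\|_2\lesssim L^{\beta_*/2-\beta}$. Consequently,

$$\|\langle t_iV_i\rangle\|_1\lesssim n^{-1/2}L^{-\beta_*/2}\big(h^{-d/2}+L^{(1-\beta_*)/2}\big)+L^{-\beta}\lesssim L^{-\alpha}e(h).\qquad\square$$

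**Corollary 5.4.** *For $x\in\{x_0,x_1\}$, and uniformly in $x\in I$ if $m$ is bounded,*

$$\mathrm E\min\{1,L^\alpha|\hat R(x)-D\sigma(x)|\}\lesssim h^s+e(h).$$

*Proof.* We may assume $e(h)\le1$. Since $p\ge B^{-1}$, the smallest eigenvalue of $\mathrm E\hat H$ is at least some $c>0$. The entries of $\hat H$ are averages of functions of scale $h$. By (5.2), the event $\|\hat H-\mathrm E\hat H\|\le c/2$ fails with probability $O(e_0(h)^2)=O(e(h))$.

On this event $\hat H$ and $\hat H^{-1}$ are bounded. Taylor's formula then shows that the first entry of $\hat H^{-1}\langle K(X_i)\sigma(X_i)\rangle$ is $\sigma(x)+O(h^s)$. Now apply (5.5) to each entry of $K$, and use $\mathrm E|D|\lesssim L^{-\alpha}$. $\square$

### 5.3 Proof of the upper bounds

*Theorem 3.1.* Write $r=r_n$, so that $n^{-1}=r^\tau$, $h^s=r$ and $L\asymp r^{-1/\Delta}$. Then $L/n\lesssim r\to0$ and $L^{-\Delta}\le r$. Moreover,

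$$\frac{L^\alpha}{nh^d}\lesssim r^{\tau-\alpha/\Delta-d/s}\le r^2 .$$

If $\beta<1$, then $L^{1+\alpha-\beta_*}/n\lesssim r^{\tau+1-1/\Delta}\le r^2$. If $\beta>1$, the third term of $e(h)$ is at most the first. Hence $e(h)\lesssim r$.

By (2.1) and (5.6), $D/(\kappa\bar\sigma)\to1$ in probability. Corollary 5.4 gives $\hat R(x_j)=D\sigma(x_j)(1+O_P(r))$ for $j=0,1$, and $D$ cancels in the ratio. $\square$

*Theorem 3.4.* Since $\tau'\ge\tau$, the same bounds hold with $r=r_n'$. In addition, $\tau'\ge2+1/\Delta$ gives $(L/n)^{1/2}\lesssim r$. By (5.4), and by (5.5) with $g=1_I$,

$$D=\kappa\langle\sigma(X_i)\rangle(1+O_P(r)),\qquad\hat R_I=D\langle\sigma(X_i)\rangle(1+O_P(r)).$$

Together with $\hat R(x_0)=D\sigma(x_0)(1+O_P(r))$, this proves the upper bound. $\square$

*Theorem 3.5.* We estimate $\sigma$ up to a factor on the first half of the sample. We then calibrate the factor on the second half by close pairs, as in Shen *et al.* (2020).

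Compute $\hat R$ from the first half, with $L=\lceil B\rceil$ and $h=n^{-1/(2s+d)}$. There is a constant $C_0$ such that $C_0^{-1}\le D\sigma\le C_0$ on $I$, with probability tending to one. Let $\tilde R$ be $\hat R$ truncated to $[C_0^{-1},C_0]$. Corollary 5.4 gives

$$|\tilde R(x_0)-D\sigma(x_0)|+\int_I|\tilde R-D\sigma|=O_P(h^s). \tag{5.8}$$

Put $\gamma'=\min(\gamma,d/4)$, and divide $I$ into cells of side $b\asymp n^{-2/(4\gamma'+d)}$. Then $nb^d\lesssim1$ and $n^2b^d\to\infty$. For $i\ne j$ in the second half, let $\chi_{ij}$ indicate that $X_i$ and $X_j$ lie in the same cell. The estimator is

$$\hat\sigma^2(x_0)=\tilde R(x_0)^2\,\frac{\sum\chi_{ij}(Y_i-Y_j)^2/2}{\sum\chi_{ij}\tilde R(X_i)^2}.$$

Suppose that $\Phi_{ij}$ is a function of $(X_i,X_j)$ with $|\Phi_{ij}|\le a_{ij}\chi_{ij}$. Only pairs sharing an index are correlated, so

$$\mathrm{Var}\Big(\sum\Phi_{ij}\Big)\lesssim(b^d+nb^{2d})\sum a_{ij}^2\lesssim b^d\sum a_{ij}^2. \tag{5.9}$$

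In particular, $\Pi=\sum\chi_{ij}\sigma^2(X_i)$ is of exact order $n^2b^d$ with probability tending to one. Condition on the errors and on the first half of the sample. Then (5.8) and Markov's inequality show that the denominator is $D^2\Pi+O_P(n^2b^dh^s)$.

For the numerator, condition on the errors and take

$$\Phi_{ij}=\chi_{ij}\{(Y_i-Y_j)^2/2-\sigma^2(X_i)\},\qquad a_{ij}=C(1+\varepsilon_i^2+\varepsilon_j^2).$$

By (5.9), $\sum\Phi_{ij}$ differs from its conditional mean by $O_P(nb^{d/2})$. Abbreviate $m_i=m(X_i)$ and $\sigma_i=\sigma(X_i)$. The conditional mean of $\Phi_{ij}$ is

$$\tfrac12\mathrm E[\chi_{ij}(m_i-m_j)^2]+(\varepsilon_i+\varepsilon_j)\mathrm E[\chi_{ij}(m_i-m_j)\sigma_i]+\tfrac12(\varepsilon_i^2+\varepsilon_j^2-2)\mathrm E[\chi_{ij}\sigma_i^2]-\varepsilon_i\varepsilon_j\mathrm E[\chi_{ij}\sigma_i\sigma_j].$$

The four expectations do not depend on $(i,j)$. The sum over pairs is therefore bounded by

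$$Cn^2b^d\big(b^{2\gamma}+\bar\varepsilon^{\,2}+|\overline{\varepsilon^2}-1|+\overline{\varepsilon^2}/n\big),$$

where bars denote averages over the second half. We have $\mathrm E\bar\varepsilon^{\,2}\lesssim n^{-\alpha}$ and

$$\mathrm{Var}(\overline{\varepsilon^2})\lesssim n^{-1}\sum_{k\le n}\rho_k^2\lesssim n^{-2\alpha}+n^{-1}\log n .$$

Thus the relative error of $\hat\sigma^2(x_0)$ is $O_P(h^s+b^{2\gamma}+n^{-1}b^{-d/2}+n^{-\alpha})$, which is of the order (3.1). $\square$

### 5.4 Hiding a Gaussian sequence in the mean

We use Le Cam's bound. Take two mixtures of models, with $T$ constant on each and the two values more than $2\varrho$ apart. If the mixtures are at total variation distance $t$, every estimator has $\sup P(|\hat T-T|>\varrho)\ge(1-t)/2$. By Pinsker's inequality, it suffices to make the Kullback–Leibler divergence KL small.

The next lemma shows that a rough mean can imitate extra noise, including serially dependent noise, while the design looks i.i.d.

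**Lemma 5.5.** *Let $(S_i,S_i')$ be a centered stationary Gaussian sequence that is a causal linear function of i.i.d. Gaussian innovations $\zeta_i$. Suppose that its variances are at most $C_1$, and that for $k\ge1$ the contribution of $\zeta_{i-k}$ has $L^2$ norm at most $C_1\theta_k$. Let $\omega:I\to[-1,1]$ be continuous. Let $X_i^*$ be i.i.d. uniform on $I$ and $w_i$ i.i.d. standard logistic, with $(S,S')$, $X^*$, $w$ and $\varepsilon$ independent. If $B\ge B_0(C_1,d)$, then for each $n$ the law of*

$$\big(X_i^*,\ S_i+\omega(X_i^*)S_i'+w_i+\sigma(X_i^*)\varepsilon_i\big)_{i\le n} \tag{5.10}$$

*is a total variation limit of mixtures of models (1.1) that satisfy (P) and (D2) and have the given $\sigma$ and error law.*

*Proof.* Let $f$ and $F$ be the logistic density and distribution function, and note that $|f'|\le f$. Divide $I$ into cells $Q$ of side $b$, and give each cell a shift $t_Q\in[0,1)$. For $y\in Q$ define

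$$\ell(y)=F^{-1}(\{y_1/b+t_Q\}),$$

where $\{\cdot\}$ is the fractional part. Under the uniform law on any cell, $\ell$ has density $f$.

Call a cell exceptional if it lies within sup-distance $b$ of $x_0$ or $x_1$. Set $m=0$ on exceptional cells and $m=\ell$ elsewhere. Then $m$ vanishes on any cube of side at most $b$ that contains $x_0$ or $x_1$. A larger cube $J$ is covered by cells of total volume at most $3^d|J|$. Hence (D2) holds.

Let $\omega_b$ be constant on each cell, equal to the value of $\omega$ at its centre. Given the innovations, draw the $X_i$ independently from the densities

$$y\mapsto\pi(y,z_i(y)),\qquad\pi(y,z)=\frac{f(\ell(y)-z)}{f(\ell(y))},\qquad z_i(y)=S_i+\omega_b(y)S_i'.$$

Each of these densities gives mass $|Q|$ to each cell $Q$. Let $\mathcal F_i$ be generated by the innovations and by the i.i.d. variables used to draw the predictors, up to time $i$.

We have $e^{-|z|}\le\pi\le e^{|z|}$ and $|\partial_z\pi|\le e^{|z|}$. The first bound gives the required bounds on $p$. Let $z_i^*$ be obtained from $z_i$ by replacing $\zeta_{i-k}$ with an independent copy. Then

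$$\|p_{i|i-k}(y)-p_{i|i-k-1}(y)\|_4\le\|z_i(y)-z_i^*(y)\|_8\,\big\|e^{|z_i(y)|+|z_i^*(y)|}\big\|_8\lesssim\theta_k .$$

So (P) holds for every choice of shifts. If $\beta=\infty$, the predictors are i.i.d.

An equivalent way to generate $X_i$ is as follows. Choose a cell $Q$ uniformly, and choose all coordinates but the first uniformly within it. Then determine the first coordinate from $\ell(X_i)=S_i+\omega_b(Q)S_i'+w_i$.

Now let the shifts be i.i.d. uniform. As $b\to0$, the $n$ chosen cells are distinct and not exceptional with probability tending to one. In that case the shifts make the positions within the cells independent and uniform, whatever the values $\ell(X_i)$ may be. The mixture is therefore within $o(1)$ of (5.10) with $\omega_b$ in place of $\omega$. Finally, since $\int|f'|\le1$, replacing $\omega_b$ by $\omega$ costs at most $n\sup|\omega_b-\omega|\,\mathrm E|S_1'|\to0$ in total variation. $\square$

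### 5.5 Proof of the lower bounds in Theorems 3.1, 3.2 and 3.4

The errors are FARIMA unless stated otherwise, and $\Sigma$ is their $n\times n$ covariance matrix. Fix a smooth function $\omega_0$ supported in $[-1,1]^d$, with $|\omega_0|\le1$, $\omega_0(0)=1$ and $\int\omega_0=0$. Unless stated otherwise, $\omega(y)=\omega_0((y-x_0)/h)$. For small $h$, its support lies in $I$ and excludes $x_1$. Also, $1\pm\delta\omega$ satisfies (D1) when $\delta\le ch^s$ with $c$ small. Write $\omega_i=\omega(X_i^*)$ and $\Omega=\mathrm{diag}(\omega_i)$.

**The oracle bound.** Take $m=0$ and i.i.d. uniform predictors $X_i^*$, and compare $\sigma=1+\delta\omega$ with $\sigma=1$. Given the design, the divergence is

$$\sum_i\big(\delta\omega_i-\log(1+\delta\omega_i)\big)+\tfrac12\delta^2\,\mathrm{tr}(\Sigma^{-1}\Omega\Sigma\Omega).$$

The $\omega_i$ are independent and centered, and $\Sigma^{-1}$ is bounded by Lemma A.1. So the expected divergence is $O(n\delta^2h^d)$. Taking $h=n^{-1/(2s+d)}$ and $\delta=ch^s$ gives the lower bound $n^{-s/(2s+d)}$ for both parameters. This settles the case $\beta=\infty$.

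**The cancellation.** For $L\in[2,\infty]$, Lemma A.1 splits the errors into independent Gaussian parts, $\varepsilon=\varepsilon'+\varepsilon''$. The slow part $\varepsilon''$ has variance of order $L^{-\alpha}$. We denote the covariances of the two parts by $\rho',\rho''$ and their covariance matrices by $\Sigma',\Sigma''$.

Let $\alpha<\beta<\infty$, $\delta\le1/4$ and $\delta L^\Delta\le1$. We construct $(S,S')$ satisfying the hypotheses of Lemma 5.5 and

$$\mathrm{Cov}(S_i,S_j')=-\delta\rho'_{|i-j|}. \tag{5.11}$$

If $\beta<1$, let $U$ and $U'$ be independent copies of $\varepsilon'$, and put

$$S=\sqrt\delta\,U,\qquad S'=\sqrt\delta\,(U'-U).$$

By Lemma A.1, the contribution at lag $k$ has variance of order at most

$$\delta k^{-1-\alpha}e^{-k/L}\lesssim\delta L^\Delta k^{-1-\beta}\le\theta_k^2 .$$

If $\beta>1$, let $\zeta,\zeta'$ be independent standard Gaussian white noises. With $a_0=\rho_0'/2$ and $a_k=\rho_k'$ for $k\geq1$, put

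$$S_i=\zeta_i-\delta\sum_{k\ge0}a_k\zeta'_{i-k},\qquad S_i'=\zeta_i'-\delta\sum_{k\ge0}a_k\zeta_{i-k}.$$

Here $\delta a_k\lesssim\delta k^{-\alpha}e^{-k/(2L)}\lesssim\theta_k$. In both cases (5.11) holds.

Apply Lemma 5.5 twice, with $\pm\omega$ and $\sigma^\pm=1\pm\delta\omega$. Dropping the common noise $w$ can only increase the divergence. It remains to compare

$$Y^\pm=S\pm\Omega S'+(\mathrm{Id}\pm\delta\Omega)\varepsilon=Z^\pm+\varepsilon''\pm\delta\Omega\varepsilon'',\qquad Z^\pm=(S+\varepsilon')\pm\Omega(S'+\delta\varepsilon').$$

By (5.11), the jointly Gaussian sequences $S+\varepsilon'$ and $S'+\delta\varepsilon'$ are uncorrelated. Given the design, $Z^+$ and $Z^-$ therefore have *the same* law $N(0,\Gamma)$, where

$$\Gamma=\mathrm{Cov}(S+\varepsilon')+\Omega\,\mathrm{Cov}(S'+\delta\varepsilon')\,\Omega .$$

Given $\varepsilon''$ as well, the two hypotheses differ only by the shift $2\delta\Omega\varepsilon''$. By convexity,

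$$\mathrm{KL}\le2\delta^2\,\mathrm E\,\mathrm{tr}(\Omega\Gamma^{-1}\Omega\Sigma'').$$

We bound this in two ways. First, $\Gamma\ge\Sigma'\ge c\,\mathrm{Id}$, so

$$\mathrm{KL}\lesssim n\delta^2h^dL^{-\alpha}. \tag{5.12}$$

Second, if $\beta<1$, the component $U'$ gives $\Gamma\ge\delta\Omega\Sigma'\Omega$. Equivalently, $\|\Gamma^{-1/2}\Omega(\delta\Sigma')^{1/2}\|\le1$, that is, $\Omega\Gamma^{-1}\Omega\le(\delta\Sigma')^{-1}$. For $L\le n$, Lemma A.1 then yields

$$\mathrm{KL}\le2\delta\,\mathrm{tr}(\Sigma'^{-1}\Sigma'')\lesssim\delta n/L. \tag{5.13}$$

*Theorem 3.1.* Take $h=r_n^{1/s}$, $L=r_n^{-1/\Delta}\le n$ and $\delta=cr_n$. The two values of the parameter differ by $4\delta$. If $\tau=2+d/s+\alpha/\Delta$, then (5.12) is $O(c^2)$. Otherwise $\tau=1+1/\Delta$ and $\Delta<1-\alpha$, so $\beta<1$ and (5.13) is $O(c)$. Choose $c$ small. $\square$

*Theorem 3.4.* If $\tau'=2+d/s+\alpha/\Delta$, then $\tau'=\tau$ and the preceding pair applies. Otherwise $\tau'=2+1/\Delta$. Use the same construction with $\omega\equiv1$, $L=(r_n')^{-1/\Delta}$ and $\delta=cr_n'$. The covariance matrices of $Y^\pm$ are $\Gamma+(1\pm\delta)^2\Sigma''$. Both dominate $\Sigma/2$, and they differ by $4\delta\Sigma''$. By (A.1) and (A.2), $\mathrm{KL}\lesssim\delta^2n/L=c^2$. $\square$

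*Theorem 3.2.* For (a), fix $h$ and $\delta$ as small constants. Use the construction for $\beta<1$ with $L=\infty$, so that $\varepsilon''=0$. The contribution at lag $k$ has variance $O(k^{-1-\alpha})=O(\theta_k^2)$, so Lemma 5.5 applies. Now $Y^+$ and $Y^-$ have the same law.

For (b), use the same construction with $\varepsilon'=\varepsilon$, $U$ and $U'$ all i.i.d. standard normal.

For (c), let $Z$ be standard Gaussian white noise independent of the FARIMA sequence $\varepsilon$. In (5.10) take $S'=0$. Compare $S=Z$, $\sigma=1$ and errors $\varepsilon$ with $S=0$, $\sigma=\sqrt2$ and errors $(\varepsilon+Z)/\sqrt2$. The two laws coincide. The second error sequence is Gaussian with spectral density bounded below, so it has a Wold representation with i.i.d. innovations, and it satisfies (E). $\square$

### 5.6 Proof of the lower bounds in Theorem 3.5 and Proposition 3.6

The next lemma combines the moment matching of Wang *et al.* (2008) with a partition of unity by squares, as used by Aronow and Lopatto (2026).

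**Lemma 5.6.** *Let $X_i$ be i.i.d. uniform on $I$, and let $Z_i$ be independent standard normal variables. Let $\omega$ be as in Section 5.5, or let $\omega\equiv1$ and $h=1$. Suppose that $b\le h$, $nb^d\le1$ and $A=cb^\gamma$ with $c$ small. There is a prior on $m\in\mathcal H^\gamma$ under which the laws of*

$$(X_i,\ m(X_i)+Z_i)_{i\le n}\quad\text{and}\quad\big(X_i,\ (1+A^2\omega^2(X_i))^{1/2}Z_i\big)_{i\le n}$$

*are at total variation distance $O(A^2n(bh)^{d/2})+o(1)$.*

*Proof.* Let $\varphi(y)=\prod_l\cos(\pi y_l/2)1\{|y_l|\le1\}$, so that $\sum_{j\in\mathbb Z^d}\varphi^2(y-j)=1$. Fix an integer $q$ with $(q+1)\gamma>d$, which ensures $nA^{q+1}\to0$. Let $\zeta_j$ be i.i.d. bounded variables with the same first $q$ moments as $N(0,1)$, and put

$$m(y)=A\,\omega(y)\sum_j\zeta_j\varphi(y/b-j).$$

This function is $O(A)$ and has Lipschitz constant $O(A/b)$. It therefore belongs to $\mathcal H^\gamma$.

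Condition on the design, and replace the $\zeta_j$ one at a time by standard normal variables. The variable $\zeta_j$ shifts $(Z_i)$ along a vector of length at most $AN_j^{1/2}$, where $N_j$ is the number of design points in the support of the $j$th bump. By Taylor's formula for the normal density, the replacement costs $O(A^{q+1}N_j^{(q+1)/2})$ in total variation. Since $nb^d\le1$, the expected total cost is $O(nA^{q+1})=o(1)$.

After the replacements, both conditional laws are centered Gaussian, with covariance matrices that dominate the identity and have equal diagonals. The off-diagonal entries differ by at most $A^2$. They differ only for pairs of points in the support of $\omega$ at sup-distance at most $2b$. The expected number of such pairs is $O(n^2b^dh^d)$. Now apply (A.2) and Pinsker's inequality. $\square$

*Proposition 3.6.* Let $r$ be the stated rate, and take $h=r^{1/s}$ and $b=r^{1/(2\gamma)}$. Then $r^2n^2b^dh^d=1$. The condition on $\gamma$ gives $b\le h$ and $nh^dr^2\ge1$, and hence $nb^d\le1$. The function $(1+A^2\omega^2)^{1/2}$ satisfies (D1) for small $c$. The two variances at $x_0$ differ by $c^2r$, and Lemma 5.6 bounds the distance by $O(c^2)+o(1)$. $\square$

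*Theorem 3.5.* The first term of (3.1) is the oracle bound of Section 5.5.

The second term matters only if $\gamma<d/4$. Apply Lemma 5.6 with $\omega\equiv1$ and $b=n^{-2/(4\gamma+d)}$, and add an independent FARIMA sequence to the responses in both models. This does not increase the distance. After standardization, both error sequences satisfy (E), as in the proof of Theorem 3.2(c). The two variances are $2$ and $2+c^2b^{2\gamma}$.

For the third term take $m=0$ and $L=n$. Compare the responses $\varepsilon'+\varepsilon''$ and $\varepsilon'+(1+c)^{1/2}\varepsilon''$. Both satisfy (E) after standardization, since $0\le\rho_k''-\rho_{k+1}''\le\rho_k-\rho_{k+1}$. Their variances differ by $c\rho_0''\asymp n^{-\alpha}$, while (A.1) and (A.2) give $\mathrm{KL}\lesssim c^2$. $\square$

## Appendix

### Splitting the FARIMA sequence

Let $\mu$ be the Beta$((1-\alpha)/2,\alpha)$ law. The FARIMA correlations are its moments, $\rho_k=\int_0^1t^k\mu(dt)$. This is a representation as a mixture of AR(1) sequences, in the spirit of Granger (1980).

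Let $\rho_k'$ and $\rho_k''$ be the integrals over $t\le1-1/L$ and $t>1-1/L$. Let $\varepsilon'$ and $\varepsilon''$ be independent Gaussian sequences with these covariances.

**Lemma A.1.** *Uniformly in $L\ge2$, we have $\rho_0''\asymp L^{-\alpha}$, $\Sigma'\ge c\,\mathrm{Id}$, and $\rho_k'\lesssim k^{-\alpha}e^{-k/(2L)}$ for $k\ge1$. The sequence $\varepsilon'$ is a causal linear function of i.i.d. Gaussian innovations, and the contribution at lag $k\geq1$ has variance $O(k^{-1-\alpha}e^{-k/L})$. If $L\le n$, then*

$$\mathrm{tr}\big((\Sigma^{-1}\Sigma'')^2\big)\le\mathrm{tr}(\Sigma'^{-1}\Sigma'')\lesssim n/L. \tag{A.1}$$

*Proof.* The order of $\rho_0''$ follows from the form of the Beta density. The bound on $\rho_k'$ follows from $t^k\le e^{-k/(2L)}t^{k/2}$ for $t\le1-1/L$.

With independent Gaussian random measures $\zeta_i$ having control measure $\mu$, we may take

$$\varepsilon_i'=\sum_{k\ge0}\int_{t\le1-1/L}t^k(1-t^2)^{1/2}\zeta_{i-k}(dt).$$

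The $k$th term has variance at most $e^{-k/L}(\rho_k-\rho_{k+2})$, as required.

Normalize Lebesgue measure on $[-\pi,\pi]$ to have mass one. The spectral densities $f_1$ and $f_2$ of $\varepsilon'$ and $\varepsilon''$ are integrals of the Poisson kernel $\mathsf P_t(\lambda)=(1-t^2)/|1-te^{i\lambda}|^2$ against the two parts of $\mu$. Put $u=\max\{1/L,|\lambda|/(2\pi)\}\le1/2$. On the set $u\le1-t\le2u$, which has $\mu$-measure at least $cu^\alpha$, we have $\mathsf P_t(\lambda)\ge c/u$. Hence

$$1/f_1(\lambda)\lesssim L^{\alpha-1}+|\lambda|^{1-\alpha}.$$

In particular $\Sigma'\ge c\,\mathrm{Id}$.

Let $T_n(f)$ be the Toeplitz matrix with symbol $f$. The Cauchy–Schwarz inequality gives

$$|x^\top y|^2\le\big(x^\top T_n(1/f_1)x\big)\big(y^\top T_n(f_1)y\big),$$

so $\Sigma'^{-1}\le T_n(1/f_1)$. With $\mathsf F_n$ the Fejér kernel, it follows that

$$\mathrm{tr}(\Sigma'^{-1}\Sigma'')\le n\iint\mathsf F_n(\lambda-\lambda')\frac{f_2(\lambda')}{f_1(\lambda)}\,d\lambda\,d\lambda'.$$

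The function $|\lambda|^{1-\alpha}$ is subadditive on the circle. Its integral against $\mathsf F_n$ is $O(n^{\alpha-1})$, and its integral against $\mathsf P_t$ is $O((1-t)^{1-\alpha})$. The right side is therefore at most

$$Cn\rho_0''(L^{\alpha-1}+n^{\alpha-1})\lesssim n/L .$$

The first inequality in (A.1) holds because the eigenvalues of $\Sigma^{-1}\Sigma''$ lie in $[0,1]$ and $\Sigma\ge\Sigma'$. $\square$

### Divergence between Gaussian laws

If $\Sigma_0,\Sigma_1\ge\Sigma_*>0$, then

$$\mathrm{KL}\big(N(0,\Sigma_1),N(0,\Sigma_0)\big)\le\tfrac12\big\|\Sigma_*^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_*^{-1/2}\big\|_F^2. \tag{A.2}$$

Indeed, the sum of the divergences in the two directions equals $\frac12\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\|_F^2$.
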